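# Softmax Attention against All Polynomial Models: Sharp Thresholds in Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-location regression, one softmax head attains the Bayes risk, while one linear head restricted to a manifold of weights does not. We remove the restriction and extend the separation to every polynomial predictor, which includes linear attention of any depth, width and number of heads. For the spiked task with $L$ tokens, we determine the signal strength that degree $d+1$ requires. It is $(d!\,L)^{1/d}$ for $d=o(\log L)$ and $\beta_*(\gamma)\log L$ for $d\sim\gamma\log L$, where $\beta_*(\gamma)$ is strictly larger than the softmax constant $2$. For the maximum-correlation task, we compute the limiting risk explicitly. It is trivial up to degree $\frac12\log L$ and vanishes only when $d/\log L\to\infty$. On both tasks, linear attention matches one softmax head if and only if its depth exceeds $\log_3\log L$ by a diverging amount. Finally, we prove that one-pass SGD with a normalized value vector brings softmax arbitrarily close to the Bayes risk, from random initialization and with a number of samples linear in the dimension.

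## 1 Introduction

Language models built on linear attention or state-space layers compete with softmax Transformers on many benchmarks, but lag behind on retrieval (Arora et al., 2024; Shen et al., 2024). Duranthon et al. (2026) explain this gap with single-location regression (SLR), where the label is read from one token at a hidden position. They show that a softmax head is Bayes-optimal, and their Corollary 4.3 quantifies the failure of a linear head. On the spiked task its risk decays like $1/\nu$ in the signal strength $\nu$, instead of exponentially. On the maximum-correlation task its risk is $1-O(\log L/L)$, instead of $0$.

That comparison concerns one head in one layer, with weights on a prescribed manifold. Practical linear architectures stack layers and multiplicative gates, so they compute polynomials of high degree. Since polynomials can approximate the softmax, one may ask how much of the advantage survives.

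**Contributions and organization.** Section 3 sets up the model, and the proofs are in the appendices.

- We determine the signal threshold of the best polynomial predictor on the spiked task in every regime of the degree, and its rate at strong signal (Theorem 4.2).
- We compute the limiting risk of the best polynomial predictor on the maximum-correlation task (Theorem 4.3).
- We deduce matching necessary and sufficient conditions on the depth of linear attention (Corollary 4.4).
- We prove that SGD with a normalized value vector reaches the Bayes risk, with no manifold assumption. This gives a rigorous separation at finite sample complexity (Section 5).

The lowest-degree case $d=1$ already recovers the orders in Corollary 4.3 of Duranthon et al., now over all weights and any number of heads.

## 2 Further related work

**Single-location models.** Marion et al. (2025) introduced SLR. They analyzed projected gradient descent for an element-wise attention initialized on an invariant manifold. Dohmatob (2025) computed the risk and the overlap dynamics of softmax at diverging signal, using the random energy model. Sagitova et al. (2026) studied several softmax heads. Our training result is for fixed length and signal.

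**Limits of linear attention.** Gabet et al. (2026) separate softmax from linear attention on Gaussian mixtures, in a limit where linear attention is linear in its query. Ye et al. (2026) prove separations under bounded precision and dimension. The fact that $T$ linear layers have degree at most $3^T$ is standard, and it is used to obstruct exact representation in arXiv:2612.06913. We bound the statistical risk, with no limit on width or precision.

**Methodology.** Our benchmark is a low-degree mean squared error in the sense of Schramm and Wein (2022). Lemma A.1 follows the dual-certificate strategy of Sohn and Wein (2025), with a certificate built for this problem. The function $\Psi$ below is a weighted extremal function of potential theory (Saff and Totik, 1997). The probability that two correlated Gaussian samples share their maximizer has a known limit (Hüsler and Reiss, 1989; Dombry et al., 2018). Our step is to identify this limit as a Laplace transform and to invert it. Comparing SGD with a gradient flow is classical (Saad and Solla, 1995; Ben Arous et al., 2022).

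## 3 Task and data model

### 3.1 The two tasks

Fix $L\ge2$ and orthonormal vectors $k^*,v^*\in\mathbb R^D$. This is the normalization under which the population formulas of Duranthon et al. hold. The input is $X\in\mathbb R^{L\times D}$. We put $\chi=Xk^*$ and $z=Xv^*$, and the label is $y=z_\epsilon$.

**Spiked-SLR.** The index $\epsilon$ is uniform on $\{1,\dots,L\}$. Given $\epsilon$, the rows $X_\ell\sim\mathcal N(\sqrt\nu\,\mathbf 1_{\ell=\epsilon}k^*,I_D)$ are independent.

**Max-SLR.** The rows are independent standard Gaussian vectors and $\epsilon=\arg\max_\ell\chi_\ell$.

The risk of a predictor $f$ is $\mathcal E(f)=\mathbb E(y-f(X))^2$. The zero predictor has risk $1$.

### 3.2 Predictors

**Softmax attention** is $f_{k,v}(X)=\sigma(Xk)^\top Xv$, where $\sigma$ is the softmax. Its infimal risk $\mathsf E_{\rm softmax}$ is the Bayes risk $\mathcal E_{\rm Bayes}$ (Duranthon et al., Proposition 4.2). Indeed, the posterior of $\epsilon$ is $\sigma(\sqrt\nu\chi)$ on spiked-SLR and $\lim_{c\to\infty}\sigma(c\chi)$ on max-SLR.

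**Polynomial predictors.** Let $\mathcal P_p$ be the space of polynomials of total degree at most $p$ in the entries of $X$, and set
$$\mathsf E_d=\min_{f\in\mathcal P_{d+1}}\mathcal E(f).$$
The coefficients may depend on $k^*$, $v^*$, $\nu$ and $L$. The linear head $\sum_\ell(1+X_\ell k)\,X_\ell v$ belongs to $\mathcal P_2$, which is the case $d=1$.

**Deep linear attention** starts from $Z^0=XW+P$, where $P$ is an arbitrary positional embedding. It then iterates
$$Z^{t+1}=Z^t+\sum_h(Z^tQ_{t,h})(Z^tK_{t,h})^\top(Z^tV_{t,h})$$
and outputs an affine function of $Z^T$. We write $\mathsf E^{\rm lin}_T$ for the infimal risk at depth $T\ge1$, over all widths, head counts and weights.

## 4 Comparison of softmax with polynomials in population risk

### 4.1 Reduction to locating the token

**Proposition 4.1.** *On both tasks,*
$$\mathsf E_d=\min\sum_{\ell=1}^L\mathbb E\big(\mathbf 1_{\epsilon=\ell}-P_\ell(\chi)\big)^2,$$
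*where the minimum is over polynomials $P_1,\dots,P_L$ of degree at most $d$. In particular, $\mathsf E_d$ does not depend on $D$.*

Mixing keys with values therefore brings no gain, and no manifold assumption is needed.

### 4.2 The spiked task

We say that a risk *has threshold* $\nu_c=\nu_c(L)$ if, for each $\delta\in(0,1)$ and as $L\to\infty$, it tends to $1$ when $\nu\le(1-\delta)\nu_c$ and to $0$ when $\nu\ge(1+\delta)\nu_c$. Softmax has threshold $2\log L$. This is the classical threshold set by the maximum of $L$ Gaussians.

For $\gamma>0$, let $\mathcal G_\gamma$ be the set of finite sums
$$g(u)=c+\sum_ia_i\log|u-z_i|^2,\qquad c\in\mathbb R,\quad z_i\in\mathbb C,\quad a_i>0,\quad\sum_ia_i\le\gamma .$$
Define
$$V_\beta(u)=\min\Big\{\frac{\beta u^2}2-1,\ \frac{\beta(u-1)^2}2\Big\},\qquad \Psi(\gamma,\beta)=\sup\{g(1):g\in\mathcal G_\gamma,\ g\le V_\beta\text{ on }\mathbb R\}.$$
Then $-1\le\Psi\le0$, and $\Psi$ is nondecreasing in both arguments. We set $\beta_*(\gamma)=\inf\{\beta>0:\Psi(\gamma,\beta)=0\}$.

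**Theorem 4.2.** *Consider spiked-SLR.*

*(a) For fixed $L\ge2$ and $d\ge1$, as $\nu\to\infty$,*
$$\mathsf E_d=\Theta\big(\nu^{-\lceil d/2\rceil}\big),\qquad\text{while}\qquad\mathsf E_{\rm softmax}\sim\frac{(L-1)\sqrt\pi}{2\sqrt\nu}\,e^{-\nu/4}.$$

*(b) For fixed $d\ge1$, if $L\to\infty$ and $\nu/(d!\,L)^{1/d}\to x\in(0,\infty)$, then $\mathsf E_d\to1/(1+x^d)$.*

*(c) If $d\to\infty$ with $L$, then $\mathsf E_d$ has threshold*
$$\nu_c=\begin{cases}(d!\,L)^{1/d}&\text{if }d/\log L\to0,\\ \beta_*(\gamma)\log L&\text{if }d/\log L\to\gamma\in(0,\infty),\\ 2\log L&\text{if }d/\log L\to\infty.\end{cases}$$

*(d) We have $2<\beta_*(\gamma)<\infty$ for every $\gamma>0$, and $\beta_*(\gamma)\to2$ as $\gamma\to\infty$.*

Any fixed degree thus needs a signal polynomial in $L$, and no degree $O(\log L)$ reaches the softmax threshold. Part (a) also shows that the constant $c_L$ in Corollary 4.3 of Duranthon et al. equals $1/4$ for every $L$.

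### 4.3 The maximum-correlation task

Here $\mathsf E_{\rm softmax}=0$. Define
$$F(\gamma)=\sum_{m\ge1}\frac1{(2\pi)^m(m-1)!}\int_{\{\omega\in\mathbb R^m:\ \frac m2+2|\omega|^2\le\gamma\}}\frac{\big|\Gamma\big(\frac m2+i\sum_{j=1}^m\omega_j\big)\big|^2}{\prod_{j=2}^m(\omega_j^2+\frac14)}\,d\omega .$$
Only the terms with $m<2\gamma$ contribute.

**Theorem 4.3.** *Consider max-SLR with $L\to\infty$.*

*(a) For fixed $d$, we have $1-\mathsf E_d\sim(2\log L)^d/(d!\,L)$.*

*(b) If $d/\log L\to\gamma\in[0,\infty]$, then $\mathsf E_d\to1-F(\gamma)$. The function $F$ is continuous, vanishes on $[0,\frac12]$, and increases strictly on $[\frac12,\infty)$ to $F(\infty)=1$. For $\frac12\le\gamma\le1$,*
$$F(\gamma)=\frac1\pi\arctan\sinh\Big(\frac\pi2\sqrt{2\gamma-1}\Big).$$

### 4.4 Consequences for deep linear attention

**Corollary 4.4.** *On both tasks, $\mathsf E_{3^T-1}\le\mathsf E^{\rm lin}_T\le\mathsf E_{3^{T-1}-1}$. Consequently, for $T=T(L)$ and $L\to\infty$:*

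- *On max-SLR, $\mathsf E^{\rm lin}_T\to1$ if $3^T\le\frac12\log L$. Moreover, $\mathsf E^{\rm lin}_T\to0$ if and only if $T-\log_3\log L\to\infty$.*
- *On spiked-SLR, $\mathsf E^{\rm lin}_T$ has threshold $2\log L$ if and only if $T-\log_3\log L\to\infty$.*

The lower bounds use only the degree. They persist under causal masks and linear convolutions, and with a larger base than $3$ they cover polynomial gates and feature maps. They do not cover non-polynomial operations such as layer normalization.

## 5 Performance of softmax at finite sample complexity

Draw $k_0,v_0$ independently and uniformly on the unit sphere. At step $i$, take a fresh sample with squared loss $\mathcal L_i(k,v)$ and update
$$k_{i+1}=k_i-\frac\eta D\nabla_k\mathcal L_i,\qquad v_{i+1}=\frac{\tilde v_{i+1}}{|\tilde v_{i+1}|},\qquad \tilde v_{i+1}=v_i-\frac\eta D(I-v_iv_i^\top)\nabla_v\mathcal L_i .$$
The key is unconstrained, so the temperature is learned.

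**Theorem 5.1.** *Fix $L\ge2$ and $\delta>0$, and consider max-SLR or spiked-SLR with any fixed $\nu>0$. There are $\eta,\alpha>0$ such that, for all large $D$ and with probability at least $1-\delta$, the iterate after $\lceil\alpha D\rceil$ steps has risk at most $\mathcal E_{\rm Bayes}+\delta$.*

The posterior of $\epsilon$ is bounded and nonconstant, so it is not a polynomial. By Proposition 4.1, the gap $\mathsf E_d-\mathcal E_{\rm Bayes}$ is therefore positive and independent of $D$. Hence, for each $d$, softmax trained on $O(D)$ samples beats every predictor of degree $d+1$, even one that knows $k^*$ and $v^*$.

Duranthon et al. left the convergence of SGD open and obtained their finite-sample comparison from the replica method. Theorem 5.1 settles convergence when the value vector is normalized. It does not treat a free value norm, and it does not prove their replica formula.

## A Population risk

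Throughout, $n=L-1$ and $N=\log L$. The letter $G$ denotes a standard Gaussian variable or vector, and $\varphi,\Phi$ are the scalar density and distribution function. The $h_j$ are the orthonormal Hermite polynomials, and $\Pi_d$ is the projection onto degree at most $d$ under the standard Gaussian law.

### A.1 Proof of Proposition 4.1

The components of $X$ orthogonal to $k^*$, which include $z$, are standard Gaussian and independent of $(\epsilon,\chi)$. For $f\in\mathcal P_{d+1}$, put $P_\ell(\chi)=\mathbb E[fz_\ell\mid\chi]=\mathbb E[\partial_{z_\ell}f\mid\chi]$. This is a polynomial of degree at most $d$. Given $(\epsilon,\chi)$, the $z_\ell$ are orthonormal, so Bessel's inequality gives
$$\mathbb E[(z_\epsilon-f)^2\mid\epsilon,\chi]\ge\sum_\ell(\mathbf 1_{\epsilon=\ell}-P_\ell(\chi))^2 .$$
Equality holds for $f=\sum_\ell z_\ell P_\ell(\chi)$. ∎

### A.2 Spiked-SLR: preliminaries and proof of Theorem 4.2(a)

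Let $\mathbb E_\ell$ be the expectation under $\chi\sim\mathcal N(\sqrt\nu e_\ell,I_L)$, and $\mathbb E_0$ the expectation under $\mathcal N(0,I_L)$. Unless stated otherwise, univariate polynomials are evaluated at $\chi_1$. The $L$ terms in Proposition 4.1 are minimized separately and have equal minima. Hence $\mathsf E_d=\min_{\deg P\le d}R(P)$, where
$$R(P)=\mathbb E_1(P-1)^2+\sum_{\ell\ge2}\mathbb E_\ell P^2 .$$
Optimizing the scale of $P$ gives
$$1-\mathsf E_d=\max_{P\ne0}\frac{(\mathbb E_1P)^2}{\sum_{\ell\ge1}\mathbb E_\ell P^2}.\tag{1}$$

Let $m(u)=\mathbb EP(\sqrt\nu u+G)$. The map $P\mapsto m$ is a bijection on polynomials of degree at most $d$. The Hermite identity $\mathbb EQ(G)^2=\sum_\alpha(\mathbb E\,\partial^\alpha Q(G))^2/\alpha!$ yields
$$R(P)=\sum_{\ell=1}^L\sum_\alpha\frac{\big(\partial^\alpha(m-\mathbf 1_{\ell=1})(e_\ell)\big)^2}{\alpha!\,\nu^{|\alpha|}}.\tag{2}$$
So $\mathsf E_d$ is nonincreasing in $\nu$, as well as in $d$. If $m=\sum_ja_ju_1^j=1+\sum_jb_j(u_1-1)^j$ depends only on $u_1$, then
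$$R(P)=\sum_jj!\,\nu^{-j}\,(na_j^2+b_j^2).\tag{3}$$

**Rate for polynomials.** Let $r=\lceil d/2\rceil$. The polynomial $m=\mathbb P(\mathrm{Bin}(2r-1,u_1)\ge r)$ has $a_j=b_j=0$ for $j<r$. Thus $\mathsf E_d=O(\nu^{-r})$.

Conversely, consider the vector of the derivatives in (2) with $|\alpha|\le r$. It is an affine function of $m$, and it never vanishes. If it did, the derivative of $m$ along the line through $e_1$ and $e_2$ would have $2r\ge d$ zeros, counted with multiplicity. Then $m$ would be constant on that line, contradicting $m(e_1)=1$ and $m(e_2)=0$. An affine subspace that misses the origin is at positive distance from it. Hence $\mathsf E_d\ge c\nu^{-r}$ for $\nu\ge1$.

**Rate for softmax.** Put $w_\ell=e^{\sqrt\nu\chi_\ell-\nu/2}$. Then
$$\mathcal E_{\rm Bayes}=1-\mathbb E_1\frac{w_1}{\sum_\ell w_\ell}=n\,\mathbb E_0\frac{w_1w_2}{\sum_\ell w_\ell}.$$
Tilt by the density $e^{\nu/4}\sqrt{w_1w_2}$. Under the tilted law, $\Delta=\chi_1-\chi_2\sim\mathcal N(0,2)$ is independent of $Y=\sum_{\ell\ge3}w_\ell/\sqrt{w_1w_2}$, and $Y\to0$ in probability. Substituting $s=\sqrt\nu\Delta$ and using dominated convergence,
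$$\mathcal E_{\rm Bayes}=ne^{-\nu/4}\,\mathbb E\frac1{2\cosh(\sqrt\nu\Delta/2)+Y}\sim\frac{ne^{-\nu/4}}{\sqrt{4\pi\nu}}\int\frac{ds}{2\cosh(s/2)} .$$
The last integral equals $\pi$. ∎

**Softmax threshold.** Let $\nu=\beta N$ and work under $\mathbb E_1$. If $\beta>2$, then $w_1=L^{\beta/2+o(1)}$ in probability while $\sum_{\ell\ge2}w_\ell$ has mean $n$, so the risk tends to $0$. If $\beta<2$, then $\max_\ell\chi_\ell-\chi_1\to\infty$ in probability, so the risk tends to $1$. The Bayes risk is nonincreasing in $\nu$, since one can always add noise.

### A.3 A certificate for lower bounds

**Lemma A.1.** *Let $d\le n-1$. Let $\psi,r$ be univariate polynomials with $\mathbb E_1\psi=1$ and $\mathbb E_1[p\psi]=\mathbb E_0[pr]$ for every univariate $p$ of degree at most $d$. Set*
$$T_k=\Big\|\Pi_d\Big[r(x_0)\prod_{j=1}^k(r(x_j)-1)\Big]\Big\|^2,\qquad K=\frac{\mathbb E_1\psi^2}n\sum_{k=0}^d\frac{T_k}{\binom{n-1}k}.$$
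*Then $(\mathbb E_1[P\psi(\chi_1)])^2\le K\sum_{\ell\ge2}\mathbb E_\ell P^2$ for every $P$ of degree at most $d$.*

*Proof.* For $\ell\ge2$, let $t_\ell=r(\chi_\ell)-1$, which is centered under $\mathbb E_0$. Let $s_k$ be the $k$-th elementary symmetric polynomial in $t_2,\dots,t_L$, and let $s_k^{(\ell)}$ be the same with $t_\ell$ omitted. Put
$$U_\ell=\sum_{k=0}^dc_ks_k^{(\ell)},\qquad c_k=\frac{(-1)^k}{n\binom{n-1}k}.$$
We have $\sum_{\ell\ge2}(1+t_\ell)s_k^{(\ell)}=(n-k)s_k+(k+1)s_{k+1}$. Also $(n-k)c_k+kc_{k-1}=0$ for $1\le k\le d$. Therefore
$$\sum_{\ell\ge2}r(\chi_\ell)U_\ell=1+(d+1)c_ds_{d+1}.$$
A monomial of $P$ involves at most $d$ variables, so $\mathbb E_0[Pr(\chi_1)s_{d+1}]=0$.

Let $H_\ell=\Pi_d[r(\chi_1)U_\ell]$, which does not depend on $\chi_\ell$. Applying the hypothesis in the variable $\chi_1$, and then in $\chi_\ell$, gives
$$\mathbb E_1[P\psi(\chi_1)]=\mathbb E_0[Pr(\chi_1)]=\sum_{\ell\ge2}\mathbb E_0[Pr(\chi_\ell)H_\ell]=\sum_{\ell\ge2}\mathbb E_\ell[P\psi(\chi_\ell)H_\ell].$$
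Distinct products of the $t_j$ use disjoint sets of Hermite multi-indices. Hence $\mathbb E_\ell[\psi(\chi_\ell)^2H_\ell^2]=\mathbb E_1\psi^2\sum_kc_k^2\binom{n-1}kT_k=K/n$. The Cauchy–Schwarz inequality concludes. ∎

We apply the lemma twice, each time using $\binom{n-1}k\ge((n-1)/d)^k$ for $k\le d$.

**An explicit bound.** Write $\exp_d(\nu)=\sum_{j\le d}\nu^j/j!$, and suppose that $L'=L-2-d2^d$ is positive. Take $\psi=1$ and $r=\sum_{j\le d}\nu^{j/2}h_j/\sqrt{j!}$. Then
$$T_k\le\sum_{\alpha\in\mathbb N^{k+1},\,|\alpha|\le d}\frac{\nu^{|\alpha|}}{\alpha!}=\exp_d((k+1)\nu)\le2^{kd}\exp_d(\nu).$$
Summing a geometric series gives $K\le\exp_d(\nu)/L'$. Since also $(\mathbb E_1P)^2\le\mathbb E_1P^2$, formula (1) gives $\mathsf E_d\ge1/(1+K)$. Thus
$$\mathsf E_d\ge\frac{L'}{L'+\exp_d(\nu)}.\tag{4}$$

**Reduction to one variable.** On univariate polynomials of degree at most $d$, use the inner product $\langle p,q\rangle=\mathbb E_1[pq]+n\mathbb E_0[pq]$. Let $a=\max\{(\mathbb E_1p)^2:\langle p,p\rangle=1\}$. We claim that, for $1\le d\le n-1$,
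$$da\to0\quad\Longrightarrow\quad\mathsf E_d\to1.\tag{5}$$
Let $p_*$ represent the linear form $\mathbb E_1$, so that $a=\mathbb E_1p_*=\langle p_*,p_*\rangle$. The pair $\psi=(1-p_*)/(1-a)$ and $r=np_*/(1-a)$ satisfies the hypothesis of the lemma. Moreover,
$$\mathbb E_1(\psi-1)^2\le\frac a{1-a},\qquad\mathbb E_0r^2\le\frac{na}{(1-a)^2},\qquad T_k\le(\mathbb E_0r^2)^{k+1}.$$
So $K=O(a)$ when $da\to0$. Writing $\mathbb E_1P=\mathbb E_1[P\psi]+\mathbb E_1[P(1-\psi)]$ in (1) and using Cauchy–Schwarz gives $1-\mathsf E_d\le K+\mathbb E_1(\psi-1)^2=O(a)$.

### A.4 Proof of Theorem 4.2(b), and of (c) for $d=o(\log L)$

Let $\nu=x(d!\,L)^{1/d}$. In both cases $\kappa=d/\nu\to0$, so $\exp_d(\nu)\sim\nu^d/d!=x^dL$, and $L'\sim L$. Thus (4) gives $\mathsf E_d\ge1/(1+x^d)-o(1)$. This proves both lower bounds.

For fixed $d$, take $m=cu_1^d$. By (3), $R=(c-1)^2+c^2(x^{-d}+o(1))$. Optimizing $c$ proves (b).

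Now let $d\to\infty$ and fix $x>1$. Take $J=\lfloor d\sqrt\kappa\rfloor$ and $m=\mathbb P(\mathrm{Bin}(d,u_1)\ge d-J)$. Inclusion–exclusion gives, for $i\ge1$,
$$\mathbb P(\mathrm{Bin}(d,u)\ge i)=\sum_{j\ge i}(-1)^{j-i}\binom{j-1}{i-1}\binom dju^j .$$
Hence $a_j=0$ for $j<d-J$, and $|a_j|\le\binom dJ^2$ otherwise. Since $1-m=\mathbb P(\mathrm{Bin}(d,1-u_1)\ge J+1)$, we also have $b_j=0$ for $j\le J$, and $|b_j|\le(2d)^j/j!$ otherwise.

The sequence $j!\,\nu^{-j}$ decreases for $j\le d$, and $(d-J)!\le d!\,(2/d)^J$. Therefore (3) gives
$$R\le\sum_{j>J}\frac{(4d\kappa)^j}{j!}+(J+1)\binom dJ^4\Big(\frac2\kappa\Big)^Jx^{-d}\le\sum_{j\ge1}(4e\sqrt\kappa)^j+e^{o(d)}x^{-d}\longrightarrow0 .\qquad∎$$

### A.5 Proof of Theorem 4.2(c) for $d\sim\gamma\log L$

By monotonicity, it suffices to treat $\nu=\beta N$ with fixed $\beta\ne\beta_*(\gamma)$.

**Below the threshold.** Choose $\beta<\beta'<\beta_*(\gamma)$ and write $\Psi(\gamma,\beta')=-2c<0$. Let $p$ be univariate, of degree at most $d$, with $\langle p,p\rangle=1$. We use the inequality $h_j(x)^2\le e^{x^2/2}$, valid for all $j$ and all real $x$ (Indritz, 1961). Expanding $p$ in the Hermite bases centered at $0$ and at $\sqrt\nu$ gives
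$$p(\sqrt\nu u)^2\le2(d+1)\,e^{NV_\beta(u)}.$$
There is $\eta>0$ such that $V_\beta(\lambda u)\le V_{\beta'}(u)+c$ for all $u$, whenever $|\lambda-1|\le\eta$. This follows by comparing each of the two parabolas separately.

Put $N'=\max(N,d/\gamma)\sim N$. The function $g(u)=\log\big(p(\lambda\sqrt\nu u)^2\big)/N'$ lies in $\mathcal G_\gamma$. Since $V_\beta\ge-1$, it satisfies $g\le V_{\beta'}+c+o(1)$ uniformly. By the definition of $\Psi$, we get $g(1)\le-c+o(1)$.

Thus $p(x)^2\le L^{-c+o(1)}$ for $|x-\sqrt\nu|\le\eta\sqrt\nu$. The complement of this interval has probability at most $2L^{-\beta\eta^2/2}$ under $\mathbb E_1$, and $\mathbb E_1p^2\le1$. By Cauchy–Schwarz, $a\le L^{-c'}$ for some $c'>0$. Now (5) gives $\mathsf E_d\to1$.

**Above the threshold.** Choose $\beta_*(\gamma)<\beta'<\beta''<\beta$, so that $\Psi(\gamma,\beta')=0$.

*Step 1: a function that is positive somewhere in $(0,1)$.* Let $g\in\mathcal G_\gamma$ satisfy $g\le V_{\beta'}$. For small $\tau>0$, put $\theta=(3+\beta')\tau/\gamma$, $b=(1-\theta)\beta'$ and
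$$\tilde g(u)=(1-\theta)g(u+\tau)+\tau\log u^2+\tau\Big(1+\frac b2\Big)\log(2-u)^2-\frac{b\tau^2}2 .$$
Then $\tilde g\in\mathcal G_{\gamma-\tau}$. Apply $\log y^2\le y^2-1$ to both logarithms. The terms linear in $u-1$ cancel, and
$$\tilde g(u)\le\Big(\frac b2+2\tau+\frac{b\tau}2\Big)(u-1)^2 .$$
Using the other parabola, together with $\tau\log u^2\le\sqrt\tau\,u^2+\frac\tau2\log\tau$, gives
$$\tilde g(u)\le\Big(\frac{\beta'}2+O(\sqrt\tau)\Big)u^2-1+O(\tau)+\frac\tau2\log\tau .$$
The implied constants do not depend on $g$. Hence $\tilde g\le V_{\beta''}$ for small $\tau$. Finally,
$$\tilde g(1-\tau)=(1-\theta)g(1)+\Big(\frac{\beta'}2+o(1)\Big)\tau^2 .$$
Fix $\tau$ small, and then choose $g$ with $g(1)$ close enough to $0$. We obtain $\tilde g(1-\tau)>0$.

*Step 2: the polynomial.* Write $\tilde g=c_0+\sum_{i\le M}a_i\log|u-z_i|^2$ and define
$$q(u)=e^{Nc_0/2}\prod_{i\le M}|u-z_i|^{2\lceil Na_i/2\rceil}.$$
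On $\mathbb R$, this is a nonnegative polynomial of degree at most $(\gamma-\tau)N+2M$, which is at most $d-1$ for large $L$. It satisfies $q(u)^2\le C(1+u^2)^{2M}e^{NV_{\beta''}(u)}$. For large $L$, it also satisfies $q\ge1$ on a fixed compact interval $I\subset(0,1)$ centered at $1-\tau$.

Define $p$ by $p'(x)=q(x/\sqrt\nu)$ and $\mathbb E_0p=0$. Since $\beta''<\beta$, both $L\,\mathbb E_0p'^2$ and $\mathbb E_1p'^2$ are bounded. By the Gaussian Poincaré inequality, $n\mathbb E_0p^2+\mathrm{Var}_1(p)=O(1)$. On the other hand, because $p'\ge0$,
$$\mathbb E_1p=\mathbb E\int_G^{G+\sqrt\nu}p'(x)\,dx\ge\mathbb P(|G|\le1)\,|I|\sqrt\nu\longrightarrow\infty .$$
Thus $R(p/\mathbb E_1p)\to0$. ∎

### A.6 Proof of Theorem 4.2(d), and of (c) for $d/\log L\to\infty$

**Finiteness.** The function $g=\frac\gamma2\log\big(u^2(2-u)^2\big)$ lies in $\mathcal G_\gamma$, with $g(1)=0$ and $g\le\gamma(u-1)^2$. It tends to $-\infty$ at $0$ and grows logarithmically. So $g\le V_\beta$ for large $\beta$.

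**Strict inequality.** Let $\beta\in[2,3]$, and let $g\in\mathcal G_\gamma$ satisfy $g\le V_\beta$. For $\operatorname{Im}z\ge0$, the average of $\log|t-z|$ under the Cauchy law of scale $\rho$ is $\log|z+i\rho|\ge\log|z|$. The case $\operatorname{Im}z<0$ is symmetric. Hence
$$g(1)\le\int g(1+t)\,\frac{\rho\,dt}{\pi(\rho^2+t^2)}.$$
For $0\le t\le1$, using one parabola on each side of $1$,
$$g(1+t)+g(1-t)\le\frac\beta2-1-\beta t+\beta t^2 .$$
For the tails, note that $|t-z|\le(1+|t|)(1+|z|)$ and that $\frac12\int_{-1}^1\log|s-z|\,ds\ge\log(1+|z|)-C$ for an absolute $C>0$. Since $g\le\beta/2$ on $[0,2]$, these give $g(1+t)\le\beta/2+2\gamma\big(C+\log(1+|t|)\big)$. Integrating, we obtain for $\rho\in(0,1)$
$$g(1)\le\frac{\beta-2}4-\frac{2\rho}\pi\log\frac1\rho+C_\gamma\rho .$$
Choose $\rho$ small, and then $\beta>2$ close to $2$. Then $\Psi(\gamma,\beta)<0$, so $\beta_*(\gamma)>2$.

**Limit.** Fix $\beta>2$ and $\sqrt{2/\beta}<u_0<1$, and write $t=u-1$. For $|u|\ge u_0$, we have $V_\beta(u)\ge c_1t^2$ for some $c_1>0$. For $|u|\le u_0$, we have $V_\beta\ge-1$, and $|\cos t|$ is bounded away from $1$. So there are small $\lambda,c>0$ such that, for all $u$ and all $j\ge1$,
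$$e^{\lambda V_\beta(u)}-|\cos t|\ge e^{ct^2}-1\ge\frac{c^jt^{2j}}{j!}.$$
Let $q$ be the Taylor polynomial of $\cos$ of degree $2j-2$. Its error is at most $t^{2j}/(2j)!$, which is at most $c^jt^{2j}/j!$ for large $j$. Then $g=\lambda^{-1}\log|q(u-1)|$ satisfies $g\le V_\beta$ and $g(1)=0$, and it belongs to some $\mathcal G_\gamma$. Hence $\beta_*(\gamma)\le\beta$ for all large $\gamma$.

The last case of (c) follows from this limit, Section A.5, monotonicity in $d$, and $\mathsf E_d\ge\mathcal E_{\rm Bayes}$. ∎

### A.7 Proof of Theorem 4.3

Here $\chi$ is standard Gaussian. Let $c_\alpha=\mathbb E[\mathbf 1_{\epsilon=1}\prod_\ell h_{\alpha_\ell}(\chi_\ell)]$ and $W_j=L\sum_{|\alpha|=j}c_\alpha^2$. By Parseval's identity, $(W_j)$ is the law of an integer random variable $J$. Proposition 4.1 gives
$$1-\mathsf E_d=\mathbb P(J\le d).$$

**(a)** Let $M=\max_\ell\chi_\ell$. For $\alpha=je_1$, we have $c_\alpha=\mathbb Eh_j(M)/L$. Since $M/\sqrt{2N}\to1$ in every $L^p$, this multi-index contributes $(1+o(1))(2N)^j/(j!\,L)$.

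Now suppose $|\alpha|\le d$ and $\alpha$ has $k\ge1$ nonzero entries besides the first. For $i\ge1$, we have $\int_{-\infty}^xh_i\varphi=-h_{i-1}(x)\varphi(x)/\sqrt i$. Also $\varphi(x)\le C(1+|x|)(1-\Phi(x))$. Conditioning on $\chi_1=x$ gives
$$|c_\alpha|\le C_d\int(1+|x|)^d(1-\Phi)^k\,\Phi^{L-1-k}\varphi\,dx=O(N^dL^{-k-1}).$$
The last step uses a Beta integral on $|x|\le N$ and the Gaussian tail outside. There are $O(L^k)$ such multi-indices. Summing over $k\ge1$, they contribute $O(N^{2d}L^{-2})$, which is negligible.

**(b)** Fix $t>0$, and let $\rho=e^{-t/N}$ and $\chi'=\rho\chi+\sqrt{1-\rho^2}\,G$. Write $\Phi_\rho$ for the distribution function of $(\chi_1,\chi_1')$. By Mehler's formula,
$$\mathbb Ee^{-tJ/N}=\mathbb P(\arg\max\chi=\arg\max\chi')=L\,\mathbb E\,\Phi_\rho(\chi_1,\chi_1')^{L-1}.$$
Let $b>0$ solve $b=L\varphi(b)$, so that $b^2\sim2N$. Hüsler and Reiss (1989) prove that $(1-\rho)\log L\to t$ implies $\Phi_\rho(b+x/b,b+y/b)^L\to e^{-\Lambda(x,y)}$, where
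$$\Lambda(x,y)=e^{-x}\,\Phi\Big(\sqrt t+\frac{y-x}{2\sqrt t}\Big)+e^{-y}\,\Phi\Big(\sqrt t+\frac{x-y}{2\sqrt t}\Big).$$
The convergence is uniform, since the limit is a continuous distribution function.

Substitute $\chi_1=b+x/b$ and $\chi_1'=b+y/b$. The measure $L\varphi(\chi_1)d\chi_1$ becomes $e^{-x-x^2/(2b^2)}dx$, and $y\to x-2t+2\sqrt t\,G_1$. The integrand is dominated by the density of $b(M-b)$, which converges pointwise, hence in $L^1$, to the Gumbel density. Therefore
$$\mathbb Ee^{-tJ/N}\longrightarrow p(t)=\iint e^{-x}\,\mathcal N(y-x;-2t,4t)\,e^{-\Lambda(x,y)}\,dx\,dy .$$
This is the concurrence probability of Dombry et al. (2018, Example 6).

To invert it, put $s=y-x$ and integrate out $(x+y)/2$. We get
$$p(t)=\int\frac{H_t(s)\,ds}{2\cosh(s/2)-R_t(s)},$$
where $H_t(s)=e^{-t/2}\mathcal N(s;0,4t)$ and
$$R_t(s)=e^{s/2}\Phi\Big(-\sqrt t-\frac s{2\sqrt t}\Big)+e^{-s/2}\Phi\Big(-\sqrt t+\frac s{2\sqrt t}\Big).$$
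Completing the square shows that $R_t=H_t*e^{-|\cdot|/2}$. In particular, $0\le R_t\le1$. As $t\to0$, we have $R_t\to e^{-|\cdot|/2}$ uniformly, and so $p(t)\to1$.

The Fourier transforms of $H_t$ and $R_t$ are $e^{-t(1/2+2\omega^2)}$ and $e^{-t(1/2+2\omega^2)}/(\omega^2+\frac14)$. The substitution $u=e^s/(1+e^s)$ gives a Beta integral:
$$\int e^{i\omega s}\big(2\cosh(s/2)\big)^{-m}ds=\frac{|\Gamma(\frac m2+i\omega)|^2}{(m-1)!}.$$
Expand $p(t)=\sum_{m\ge1}\int H_tR_t^{m-1}(2\cosh(s/2))^{-m}ds$. In each term, replace $H_t$ and each factor $R_t$ by its Fourier integral, and integrate in $s$. This yields exactly
$$p(t)=\int_0^\infty e^{-t\gamma}\,dF(\gamma).$$
So $F$ is a probability distribution function. By the continuity theorem for Laplace transforms, $J/N$ converges to it in law.

The defining formula shows that $F$ is continuous, vanishes up to $\frac12$, and increases strictly afterwards. This proves the limit. For $\gamma\le1$ only $m=1$ contributes, and $|\Gamma(\frac12+i\omega)|^2=\pi/\cosh(\pi\omega)$ gives the closed form. ∎

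### A.8 Proof of Corollary 4.4

Each layer at most triples the degree, which gives the lower bound.

For the upper bound, embed token $\ell$ as $(X_\ell,e_\ell,1,0,\dots,0)$. In the first layer, head $j$ uses the constant channel as query, the $j$-th position channel as key, and the input channels as value. It copies $X_j$ into empty channels of every token. All tokens then hold all monomials of degree at most $1$.

Suppose all tokens hold all monomials of degree at most $p$. A head whose query, key and value are three of them, with the value divided by $L$, writes their product into an empty channel. One layer thus produces all monomials of degree at most $3p$. So depth $T$ realizes all of $\mathcal P_{3^{T-1}}$.

If $3^T/\log L\to\infty$, the positive claims follow from Theorems 4.2(c) and 4.3(b). Otherwise $3^T\le\gamma\log L$ along a subsequence, for some finite $\gamma$. The negative claims then follow from $F(\gamma)<1$ and $\beta_*(\gamma)>2$. The claim for $3^T\le\frac12\log L$ follows from $F(\frac12)=0$. ∎

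## B Proof of Theorem 5.1

### B.1 The gradient flow

Consider the population gradient flow on $\mathbb R^D\times S^{D-1}$, started from $(k^\circ,v^\circ)$ with $k^*,v^*,k^\circ,v^\circ$ orthonormal. We first show that its risk tends to $\mathcal E_{\rm Bayes}$.

The risk is invariant under $(k,v)\mapsto(Ok,Ov)$ for every orthogonal $O$ that fixes $k^*$ and $v^*$. It is also invariant under $(k,v)\mapsto(Sk,-Sv)$, where $S$ negates $v^*$ and $v^\circ$ and fixes their orthogonal complement. By uniqueness of the flow, $k$ stays in $\mathrm{span}(k^*,k^\circ)$ and $v$ stays in $\mathrm{span}(v^*,v^\circ)$.

Put $w=v\cdot v^*$, $m=k\cdot k^*$ and $s=|k|$. Let $A(k)=\mathbb E\,\sigma(Xk)_\epsilon$ and $B(k)=\mathbb E|\sigma(Xk)|^2$. Then
$$\mathcal E=1-2wA+B,\qquad\dot w=2A(1-w^2),\qquad\dot k=2w\nabla A-\nabla B .$$
These equations do not depend on $D$. The overlap $w$ increases from $0$, and it tends to $1$ if $A$ is bounded below. Also $\int_0^\infty|\dot k|^2dt\le\mathcal E(0)\le2$. The risk is nonincreasing, so it suffices to reach $\mathcal E_{\rm Bayes}$ along a sequence of times.

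On both tasks, $k=0$ is not critical when $w>0$. Indeed, $\nabla B(0)=0$, while $\partial_mA(0)=\frac1L\mathbb E\big(\chi_\epsilon-\frac1L\sum_\ell\chi_\ell\big)>0$.

**A monotonicity property.** For nonconstant $x\in\mathbb R^L$, let $C(a,b)=\sigma(ax)\cdot\sigma(bx)$. Let $\bar x_a$ and $\mathrm{Var}_a$ be the mean and variance of the entries of $x$ under the weights $\sigma(ax)$. The products $\sigma(ax)_\ell\,\sigma(bx)_\ell$ are proportional to $\sigma((a+b)x)_\ell$, and $\bar x_a$ increases with $a$. Hence, for $a,b\ge0$,
$$\partial_a\partial_bC=C\,\big[\mathrm{Var}_{a+b}+(\bar x_{a+b}-\bar x_a)(\bar x_{a+b}-\bar x_b)\big]>0.\tag{6}$$
Moreover, $\partial_bC(a,b)$ is the covariance of $x$ and $\sigma(ax)$ under the weights $\sigma(bx)$. It therefore has the sign of $a$.

### B.2 Convergence on spiked-SLR

For $s>0$, the vector $x=Xk/s$ has law $\mathcal N(\mu e_\epsilon,I)$ given $\epsilon$, where $\mu=\sqrt\nu\,m/s$. The posterior of $\epsilon$ given $x$ is $\sigma(\mu x)$. Along a ray, therefore,
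$$\partial_s\mathcal E=2\,\mathbb E\big[\partial_bC(s,s)-w\,\partial_bC(\mu,s)\big].$$
By (6) and the sign property, this is positive for $s>\mu$. So $s\le\max(1,\sqrt\nu)$ at all times. Consequently $A$ is bounded below and $w\to1$. Along some sequence of times, $k$ converges to a nonzero critical point of $1-2A+B$ in the plane.

When $w=1$, the radial derivative is negative for $s<\mu$. The critical point thus lies on the circle $s=\mu$, that is, $s^2=\sqrt\nu\,m$. On this circle, put $q=s^2$. Then $Xk$ has the law of $qe_\epsilon+\sqrt q\,G$, and $A=B$, so the risk is $1-A$. With $p=\sigma(qe_1+\sqrt q\,G)$, Gaussian integration by parts gives
$$\frac{dA}{dq}=\mathbb E\big[p_1(1-p_1)-p_1(p_1-|p|^2)\big]=\mathbb E\big[p_1|e_1-p|^2\big]>0 .$$
The variable $q$ is a local coordinate on the circle except at $k=0$ and $k=\sqrt\nu k^*$. So the critical point is $\sqrt\nu k^*$, whose risk at $w=1$ is $\mathcal E_{\rm Bayes}$.

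### B.3 Convergence on max-SLR

Here $B$ depends only on $s$, and $\partial_mA=\mathbb E\big[\sigma(Xk)_\epsilon\,(\chi_\epsilon-\sigma(Xk)\cdot\chi)\big]>0$. The equation $\dot m=2w\,\partial_mA-(B'(s)/s)\,m$ keeps $m\ge0$. Since $A=1/L$ at $m=0$, we have $A\ge1/L$, and so $w\to1$.

Write $A=A(s,\rho)$ with $\rho=m/s$. We claim that for each $\rho_0<1$ there is $c_0>0$ such that
$$\partial_\rho A\ge c_0\min(s,1)\qquad\text{for }|\rho|\le\rho_0.\tag{7}$$
Let $x=Xk/s$, $p=\sigma(sx)$ and $p'=\sigma(c\chi)$ with $c\ge1$. The Jacobian of the softmax at output $p$ is $J_p=\sum_{i<j}p_ip_j(e_i-e_j)(e_i-e_j)^\top$. Gaussian interpolation gives
$$\partial_\rho\,\mathbb E[p\cdot p']=cs\,\mathbb E\operatorname{tr}(J_pJ_{p'})\ge4cs\,\mathbb E[p_1p_2p_1'p_2'].$$
Consider the event on which $\chi_1,x_1\in[2,3]$, $|\chi_1-\chi_2|\le1/c$, $|x_1-x_2|\le1/\max(s,1)$, and all other coordinates of $\chi$ and $x$ lie in $[0,1]$. On this event the four weights are at least $1/(eL)$. The joint density of $(\chi,x)$ is bounded below on compact sets, uniformly in $|\rho|\le\rho_0$. The probability of the event is thus at least a constant times $1/(c\max(s,1))$. This proves (7) for $\mathbb E[p\cdot p']$, uniformly in $c$. Integrating in $\rho$ and letting $c\to\infty$ proves it for $A$.

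The energy bound gives $s\le1+\sqrt{2t}$. Since $\int^\infty dt/(1+t)=\infty$, there are times $t_j\to\infty$ along which $(1+s)|\dot k|\to0$. Passing to a subsequence, $s\to s_\infty\in[0,\infty]$ and $\rho\to\rho_\infty\in[0,1]$.

We have $s_\infty\ne0$, because the origin is not critical. The angular derivative of the risk has modulus $2w\sqrt{1-\rho^2}\,\partial_\rho A\le s|\dot k|$, so (7) forces $\rho_\infty=1$. At $\rho=w=1$ and finite $s>0$, the radial derivative is $2\,\mathbb E[\partial_bC(s,s)-\partial_bC(\infty,s)]$, which is negative by (6). Hence $s_\infty=\infty$. It follows that $\sigma(Xk)-e_\epsilon\to0$ in probability along $t_j$, and the risk tends to $0$.

### B.4 From the flow to SGD

Choose $\tau$, independent of $D$, such that the flow has risk at most $\mathcal E_{\rm Bayes}+\delta/2$ at time $\tau$.

All derivatives of the softmax are bounded, and the projections $Xu$ with $|u|=1$ have moments bounded independently of $D$. So on $\mathbb R^D\times\{|v|\le1\}$, the risk is Lipschitz and the vector field $\mathbf b$ of the flow is bounded and Lipschitz, with constants depending only on $L$ and $\nu$. Similarly, $\mathbb E|\nabla\mathcal L_i|^2\le CD$.

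Put $h=\eta/D$ and $\theta_i=(k_i,v_i)$. For $u\perp v$ and $|v|=1$, normalizing $v+u$ moves it by at most $|u|^2/2$. Hence
$$\theta_{i+1}=\theta_i+h\,\mathbf b(\theta_i)+h\xi_i+r_i,$$
where the $\xi_i$ are martingale differences, $\mathbb E|\xi_i|^2\le CD$ and $\mathbb E|r_i|\le Ch^2D$. Over $\lceil\tau/h\rceil$ steps and for $\eta\le1$, Doob's inequality gives
$$\mathbb E\max_j\Big|\sum_{i<j}(h\xi_i+r_i)\Big|\le C_\tau\sqrt\eta .$$

Define $(k^\circ,v^\circ)$ by applying Gram–Schmidt to $(k^*,v^*,k_0,v_0)$. Its expected distance from $\theta_0$ is $O(D^{-1/2})$. By the discrete Grönwall inequality, the final iterate is at expected distance at most $C'_\tau(\sqrt\eta+D^{-1/2})$ from the flow at time $\tau$. Take $\eta$ small and $\alpha=\tau/\eta$. For large $D$, Markov's inequality and the Lipschitz property of the risk complete the proof. ∎
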